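# A Short Proof That Lexicographic Leaving Variables Are Non-Redundant

Claude

*Autonomous unpublished manuscript*

## Abstract

Imbert and Van Hentenryck used the lexicographic solved form of a linear system to recognize non-redundant constraints without optimization. Their main theorem concerns systems in this form with no two proportional right-hand sides. It says that, once the non-basic variables are ordered first, every leaving variable of the lexicographic pivoting rule is non-redundant. We prove this theorem by adding up instances of a single vector inequality. The proof constructs no point and uses no perturbation, induction or duality. The same argument gives their three criteria for non-basic variables, and we add a short proof of their reduction theorem.

## 1 Introduction

A linear inequality is redundant when the other constraints of its system imply it. Testing this generally takes a linear program, so it is useful to have criteria that can be read from a simplex tableau. Telgen [9] treats such criteria. One classical criterion says that the winner of a simplex ratio test is non-redundant if there is no tie. Imbert and Van Hentenryck [7, Theorem 24] extended it to ties, for systems in lexicographic solved form without proportional right-hand sides. The tie is broken by the lexicographic rule, with the non-basic variables ordered first.

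Their proof builds a point that violates only the selected constraint. It rescales the equations by cases, assigns values by a backward recursion, adjusts the entering variable, and completes the point by a second recursion. A shorter construction can be adapted from the ray shooting step of Clarkson's method [2], started at a symbolically perturbed interior point as in [5, Theorem 2]. One then shows that the starting point is feasible, chooses the perturbation so that the numerical and lexicographic ratio tests agree, and stops the ray just after the first hyperplane it meets. The report [7] also has a later journal version [8]. Its full text was not available to us, so we make no comparison with its proofs.

This note shows that no point needs to be constructed. In [7], a variable is defined to be redundant when it is a nonnegative combination of the other variables and the constant 1. We show that such a combination would make the row of the leaving variable lexicographically greater than itself.

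The ingredients are classical. The inequality we use is the one by which Dantzig, Orden and Wolfe [3] keep rows lexicographically positive during a pivot. Adding up its instances follows the familiar proof that the lexicographically least point of a finite set is a vertex of its convex hull. Our contribution is the observation that these two steps prove the whole theorem. No outside result is used in any proof below.

Section 2 defines redundancy, and Section 3 describes the solved form and the pivoting rule. Section 4 proves the main theorem and then the other criteria of [7]. Section 5 works through an example, and Section 6 concludes.

## 2 Redundancy of Slack Variables

Throughout, $E$ is a system of real equations

$$x_i = a_{i0} + \sum_{p=1}^{m} a_{ip}x_p \qquad (m < i \le m+n).$$

The variables $x_1,\dots,x_m$ are *non-basic* and the others are *basic*. Each variable represents a constraint $x_i \ge 0$. A *solution* of $E$ is required to satisfy only the equations. We write $x_0$ for the constant 1.

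**Definition 1** The *row* of a basic variable $x_i$ is $a_i = (a_{i0},\dots,a_{im})$. For $0 \le i \le m$, the row $a_i$ is the unit vector with its 1 in position $i$.

Thus every solution satisfies $x_i = a_i \cdot (1,x_1,\dots,x_m)$ for all $i$. Here and below, $i$ ranges over $0,\dots,m+n$ unless stated otherwise. The next definition is that of [7, Definition 5].

**Definition 2** A variable $x_k$, $k \ge 1$, is *redundant* in $E$ if there are numbers $c_i \ge 0$ such that $x_k = \sum_{i\ne k} c_i x_i$ in every solution of $E$.

The non-basic variables can take arbitrary values, so we may compare coefficients. Hence $x_k$ is redundant exactly when

$$a_k = \sum_{i \ne k} c_i a_i \quad \text{for some } c_i \ge 0. \tag{1}$$

This is the question of whether a generator of a cone can be omitted, studied by Wets and Witzgall [11].

## 3 The Solved Form and Its Pivoting Rule

We write $u \succ v$ when $u \ne v$ and the first non-zero component of $u-v$ is positive. Such inequalities can be added and can be multiplied by positive numbers. Multiplication by a negative number reverses them.

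Fix a total ordering $\gg$ of the variables, and number the non-basic ones so that $x_1 \gg \dots \gg x_m$. The following form is due to Van Hentenryck and Graf [10].

**Definition 3** For a basic variable $x_i$, let $v_i$ be obtained from $a_i$ by inserting an entry $-1$ at the place of $x_i$ in the ordering, the constant remaining first. The system is in *lexicographic solved form* (LSF) if each $v_i$ is either the negative of a unit vector or satisfies $v_i \succ 0$.

In the first case $a_i = 0$. In the second, the first non-zero entry of $v_i$ is not the inserted $-1$, so it is the first non-zero entry of $a_i$. Unit vectors are lexicographically positive as well. A system in LSF therefore satisfies

$$a_i \succ 0 \quad \text{whenever } a_i \ne 0. \tag{2}$$

We say that $x_p$ *leads* an equation when the first non-zero entry of its row is in position $p$. The case $p=0$ is allowed.

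**Definition 4** Let $x_e$ be a non-basic variable that has a negative coefficient in some equation. Among the equations with $a_{ie}<0$, the *lexicographic rule* selects the one for which $v_i/a_{ie}$ is lexicographically greatest. Its basic variable is the *leaving variable* for the *entering variable* $x_e$.

## 4 Non-Redundancy Under LSF

We begin with the main theorem, [7, Theorem 24]. The hypothesis on right-hand sides is a standing assumption in Section 4 of that paper.

**Theorem 5** Let $E$ be in LSF, with no two right-hand sides proportional. Reorder the variables so that the non-basic ones come first, keeping the order within each of the two groups. Then every leaving variable of the lexicographic rule for the new ordering is non-redundant.

**Proof** Let $x_k$ leave when $x_e$ enters, so that $a_{ke}<0$. Put $t_i = a_{ie}/a_{ke}$. We claim that

$$a_i \succ t_i a_k \quad \text{whenever } i \ne k \text{ and } a_i \ne 0. \tag{3}$$

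If $a_{ie} \ge 0$, then $t_i \le 0$, and (2) gives $a_i \succ 0 \succeq t_i a_k$. If $a_{ie}<0$, the rule gives $a_i/a_{ie} \preceq a_k/a_{ke}$, because in the new ordering each $v_i$ begins with $a_i$. Proportional right-hand sides are excluded, so this inequality is strict. Multiplying it by $a_{ie}$ gives (3).

Now suppose that (1) holds, and discard its zero terms. Its component $e$ says that $\sum c_i t_i = 1$, so at least one term remains. By (3),

$$a_k \;=\; \sum c_i a_i \;\succ\; \sum c_i t_i\, a_k \;=\; a_k,$$

a contradiction. □

Non-redundancy can also be expressed by a solution in which only $x_k$ is negative, and this is what the proof in [7] produces. That version follows from (3) by one substitution, without Farkas' lemma. The use of powers of $\varepsilon$ goes back to Charnes [1].

**Corollary 6** Under the hypotheses of Theorem 5, for each leaving variable $x_k$ there is a solution of $E$ with $x_k<0$ and all other variables nonnegative.

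**Proof** Let $z = (1,\varepsilon,\dots,\varepsilon^m)$ with $\varepsilon>0$. Give the non-basic variables the values

$$x_p = \varepsilon^p \quad (p \ne e), \qquad x_e = \varepsilon^e - \frac{a_k\cdot z + \varepsilon^{m+1}}{a_{ke}}.$$

Then, for every $i$,

$$x_i = (a_i - t_i a_k)\cdot z - t_i\,\varepsilon^{m+1}.$$

This equals $-\varepsilon^{m+1}$ if $i=k$, and 0 if $a_i=0$. In all other cases it is a polynomial in $\varepsilon$ whose lowest non-zero coefficient is positive, by (3). These finitely many polynomials are all positive for small $\varepsilon$. □

**Remark 7** The proofs need only that no other right-hand side is a positive multiple of that of $x_k$. This condition is also necessary, since $a_i = t a_k$ with $t>0$ gives $x_k = x_i/t$.

The remaining results are not needed for Theorem 5. We first note that its proof works with any linear form in place of the entering column.

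**Theorem 8** Let $E$ be in LSF, let $f$ be a linear form on $\mathbb{R}^{m+1}$, and let $k \ge 1$ satisfy $f(a_k)>0$. Suppose that

$$a_i/f(a_i) \;\succ\; a_k/f(a_k)$$

for every $i \ne k$ with $f(a_i)>0$, unit rows included. Then $x_k$ is non-redundant.

**Proof** Put $t_i = f(a_i)/f(a_k)$. Inequality (3) holds by hypothesis when $t_i>0$, and by (2) otherwise. Applying $f$ to (1) would give $\sum c_i t_i=1$, and hence $a_k \succ a_k$ as before. □

The criteria for non-basic variables, Theorems 25, 27 and 29 of [7], are special cases.

**Corollary 9** Let $E$ be in LSF. A non-basic variable $x_k$ is non-redundant under each of the following conditions.

1. It leads no equation.
2. Some $x_j$, $k<j\le m$, has a positive coefficient in every equation led by $x_k$, and a nonnegative coefficient in every equation led by an $x_p$ with $k<p<j$.
3. In every equation led by $x_k$, there is a next non-zero coefficient, and it is positive.

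**Proof** The row $a_k$ is a unit vector. If equation $i$ is led by an $x_p$ with $p<k$, then every positive multiple of $a_i$ is lexicographically greater than $a_k$. So, when $f(a_k)=1$, these equations never violate the hypothesis of Theorem 8. We check the remaining rows $a_i$, $i \ne k$.

For conditions 1 and 3, take $f(u)=u_k$. A remaining row with $f(a_i)>0$ belongs to an equation led by $x_k$. Under condition 1 there is none. Under condition 3, the first non-zero entry of $a_i/a_{ik}-a_k$ is positive, as required.

For condition 2, take $f(u)=u_k-Mu_j$, with $M>0$ so large that $f(a_i)\le 0$ for all equations led by $x_k$. Every other remaining row has $a_{ik}=0$ and, by the hypothesis or by (2), $a_{ij}\ge 0$. It therefore has $f(a_i)\le 0$ too. □

The reduction theorem, [7, Theorem 31], can also be read from (1). A related reduction, which deletes the equations with a positive constant, appears in [4, Lemma 5.3].

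**Theorem 10** Let $E$ be in LSF, and let the non-basic variable $x_k$ lead some equation. Form $T$ by deleting the equations led by an $x_p$ with $0\le p<k$. Form $R$ from $T$ by deleting the non-basic variables that have no positive coefficient in $T$. Then $x_k$ is redundant in $E$ iff it is redundant in $R$.

**Proof** Move the unit rows in (1) to the left-hand side. This shows that $x_k$ is redundant iff some nonnegative combination $b$ of the rows of the equations satisfies

$$b_k=1, \qquad b_p\le 0 \quad (p\ne k).$$

Among the equations used with positive weight, let $p$ be the least leading position. Then $b_p>0$ by (2), so $p=k$. Hence only equations of $T$ can be used. For combinations of these equations, the conditions on the columns deleted in $R$ hold automatically. Column $k$ is not deleted, so $E$ and $R$ admit the same combinations. □

## 5 A Worked Example

Consider the following system, which is in LSF for $x_1 \gg \dots \gg x_6$.

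| | Constant | $x_1$ | $x_2$ | $x_3$ |
|---|---|---|---|---|
| $x_4$ | 2 | −1 | 0 | −1 |
| $x_5$ | 0 | 1 | 1 | −1 |
| $x_6$ | 0 | 1 | −1 | −1 |

Let $x_3$ enter. The ordinary ratio test ends in a tie between $x_5$ and $x_6$. The choice matters, because $x_5=x_6+2x_2$ is redundant. The lexicographic rule selects $x_6$.

Here $t_0=t_1=t_2=0$, $t_3=-1$ and $t_4=t_5=1$. The instances of (3) with $t_i \ne 0$ say that the vectors

$$a_3+a_6=(0,1,-1,0),\qquad a_4-a_6=(2,-2,1,0),\qquad a_5-a_6=(0,0,2,0)$$

are lexicographically positive. Any nonnegative combination of $a_0,\dots,a_5$ with last component $-1$ is therefore lexicographically greater than $a_6$, and $x_6$ is non-redundant. With $\varepsilon=1/2$, the formula of Corollary 6 gives

$$(x_1,\dots,x_6)=\tfrac{1}{16}\,(8,\,4,\,5,\,19,\,7,\,-1).$$

## 6 Conclusion

The main theorem of [7] follows from one comparison of each row with a multiple of the leaving row. Summing these comparisons contradicts redundancy, and a substitution turns them into a violating point when one is wanted. Replacing the entering column by other linear forms shows that the criteria of [7] for basic and for non-basic variables are instances of the same ratio test. For the algorithmic side of redundancy removal, which this note does not address, see [6].
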